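# The Exact Limit Law of Greedy Censored Quantile Regression Forests

Claude

*Autonomous unpublished manuscript*

**Abstract.** A censored quantile regression forest grows regression trees on censored times and reuses the same observations in a weighted Kaplan–Meier equation. We determine its limit law, including the rate and the limiting variance, for trees that take the best CART split among random candidates. The trees use neither honesty nor subsampling. With $p\ge2$ covariates and leaf size $m$, the estimator is asymptotically normal about the true quantile, with variance
$$\frac{\sigma^2\{(1-\rho^2)\kappa_0+\rho^2\kappa_1\}}{m\,\{\log (n^{2/(p+2)}/m)\}^{(p-1)/2}} .$$
Here $\sigma^2$ is the variance of the Kaplan–Meier quantile score, and $\rho$ is the correlation of that score with the censored time. The constants $\kappa_0,\kappa_1>0$ depend only on the algorithm. The leaf size may come within a subpolynomial factor of its rate-optimal order, and the same law holds for regression forests. The proof treats the shape of a cell as a random walk in a random environment.

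*Keywords:* Random forest; Censored quantile regression; Asymptotic variance; Random walk in random environment.

## 1 Introduction

A predicted survival quantile is of limited use without a measure of its error. Let $T$ be a survival time, $C$ a censoring time and $X$ a covariate vector. We observe $n$ independent copies of $(X,Y,\delta)$, where $Y=\min(T,C)$ and $\delta=1\{T\le C\}$. The target is the $\tau$-th quantile $q$ of $T$ given $X=x$.

Li and Bradic (2019) proposed a simple estimator $\hat q$. It grows a regression forest on $Y$, ignoring $\delta$, and corrects for censoring afterwards using the forest weights. They study consistency and leave the limit distribution open.

There are two obstacles. First, the same responses choose the leaves and are averaged inside them, and every tree sees the whole sample. Arguments based on honesty or on projections of U-statistics are therefore unavailable. Second, even where those arguments apply, they do not identify the variance of a forest with response-dependent splits. They determine it only up to powers of $\log n$, which is the entire scale of the gain from averaging trees in the present setting.

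We overcome both obstacles for a greedy forest with random candidate cuts. Put $H=\log(n^{2/(p+2)}/m)$. Theorem 2 states that
$$\sqrt m\,H^{(p-1)/4}(\hat q-q)\ \Rightarrow\ N\big(0,\ \sigma^2\{(1-\rho^2)\kappa_0+\rho^2\kappa_1\}\big).\tag{1}$$

Two features of (1) deserve mention. The logarithm $H$ counts only the part of a tree in which noise, rather than signal, decides the splits. Also, the whole first-order effect of reusing the responses is captured by the single correlation $\rho$. The standard error that treats the weights as fixed is thus correct up to a factor that depends on the data distribution only through $\rho$. This factor tends to one as censoring becomes heavy.

### 1.1 Related Work

Mentch and Hooker (2016) and Peng, Coleman and Mentch (2022) prove normality of subsampled forests about their expectations. Wager and Athey (2018) and Athey, Tibshirani and Wager (2019) center at the truth by adding honesty, and Cui et al. (2023) carry that approach to censored outcomes. These theorems normalize by a variance sequence whose exact order is not identified. Chetverikov, Shaikh and Wilhelm (2026) show that greedy forests with one covariate and bounded leaves are inconsistent.

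More is known when the partitions ignore the responses. Lin and Jeon (2006) give the lower bound $m^{-1}(\log n)^{-(p-1)}$. Klusowski (2021), refining Biau (2012), finds the exponent $(p-1)/2$ for centered forests by computing the overlap of two independent leaves. That calculation is the closest antecedent of (1). Cattaneo, Klusowski and Underwood (2023) identify the limit law of Mondrian forests, and Shi et al. (2024) give Gaussian approximations for nonadaptive forests. To our knowledge, (1) is the first limit law with an identified rate and variance for a greedy forest on continuous covariates.

Our splitting rule is a variant of the extremely randomized trees of Geurts, Ernst and Wehenkel (2006). Uniform concentration over boxes was used for forests by Wager and Walther (2015). From random walks in random environments we borrow renewal times (Sznitman and Zerner, 1999) and the comparison of two walks in one environment (Bolthausen and Sznitman, 2002). We also borrow the martingale that reveals the environment site by site (Berger and Zeitouni, 2008; Rassoul-Agha and Seppäläinen, 2009). Their theorems do not cover our walk, so the required estimates are proved here.

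### 1.2 Organization

Section 2 defines the estimator and motivates the rate. Section 3 gives the conditions and results, and Section 4 discusses their limits. All proofs are in the Appendix.

## 2 Censored Quantile Regression Forest

### 2.1 Trees and weights

Fix integers $p\ge2$ and $r\ge1$, and constants $0<\gamma\le1/10$ and $0<\alpha\le\gamma^2/(2p)$. A *cut* of a box in coordinate $j$ divides its $j$-th side at a fraction in $[\gamma,1-\gamma]$. A random cut has a uniformly distributed fraction.

Each tree starts from $[0,1]^p$ and uses all $n$ observations. A cell with at most $m$ observations is a leaf. Any other cell is split as follows, with new independent draws.

* With probability $1-\alpha$, take a *greedy step*. Draw $r$ random cuts in each coordinate and use the one that maximizes $|\chi|$, where
$$\chi=\sqrt{\frac{N'N''}{N'+N''}}\,(\bar Y'-\bar Y'').\tag{2}$$
Here $N',N''$ are the counts and $\bar Y',\bar Y''$ the mean responses in the two children. Thus $\chi^2$ is the CART criterion.
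* With probability $\alpha$, take a *blind step*. Use one random cut in a uniformly chosen coordinate.

Conventions for ties and empty cells do not affect the results. If $L_1,\dots,L_B$ are the leaves containing $x$ in $B$ trees, and $N(L)$ is the number of observations in $L$, the weights are
$$w_i=\frac1B\sum_{b=1}^B\frac{1\{X_i\in L_b\}}{N(L_b)}.$$

### 2.2 Estimating equation

Following Li and Bradic (2019), define
$$\hat G(u)=\prod_{Y_i\le u}\Big\{1-\frac{w_i}{\sum_jw_j1\{Y_j\ge Y_i\}}\Big\}^{1-\delta_i},\qquad S_n(u)=(1-\tau)\hat G(u)-\sum_iw_i1\{Y_i>u\}.$$
The estimator $\hat q$ is any minimizer of $|S_n|$ on a fixed interval $[0,t_0]$.

### 2.3 Motivation

The following picture is heuristic. While a cell holds more than $n^{2/(p+2)}$ observations, signal dominates (2). The greedy rule then cuts long sides, and the cell stays nearly cubic.

In smaller cells noise dominates, and noise has no preferred aspect ratio. The log aspect ratios diffuse for a time $H$ in dimension $p-1$, so the forest spreads over about $H^{(p-1)/2}$ leaf shapes. Leaves of very different shapes barely overlap, which suggests (1).

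The difficulty is that all trees are steered by the same noise. They could gather on a few shapes, and they select the very noise that they later average.

## 3 Theoretical Developments

Write $\mu(z)=E[Y\mid X=z]$.

**Condition 1.** $X$ has a positive Lipschitz density $f$ on $[0,1]^p$, and $x$ is a fixed interior point.

**Condition 2.** $\log m/\log\log n\to\infty$, $H\ge(\log n)^{\varepsilon_0}$ for some $\varepsilon_0>0$, and $B\ge(\log n)^{p/2}$.

This allows $m=n^a$ for every $0<a<2/(p+2)$, and also $m=n^{2/(p+2)}e^{-\sqrt{\log n}}$. The last choice gives error $n^{-1/(p+2)+o(1)}$, which has the minimax exponent for Lipschitz functions.

**Condition 3.** There is $c>0$ such that every box $A\subset[0,1]^p$ containing $x$ has a coordinate in which all cuts $A=A'\cup A''$ satisfy
$$|E[Y\mid X\in A']-E[Y\mid X\in A'']|\ge c\operatorname{diam}A.$$

This condition fixes the depth at which noise takes over. It is related to the impurity condition of Chi et al. (2022). It holds if the covariates are independent and $\mu$ has continuous, nonvanishing partial derivatives. An example is a lognormal accelerated failure time model with nonzero coefficients, uniform covariates, independent exponential censoring and a fixed end of study.

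We first treat forest averages. The trees are grown on $Y$, and the averaged variable $V$ may or may not equal $Y$.

**Theorem 1.** *There are constants $\kappa_0,\kappa_1\in(0,\infty)$, depending only on $(p,r,\gamma,\alpha)$, with the following property. Let $(X_i,Y_i,V_i)$ be i.i.d. and assume Conditions 1–3. Suppose that $(Y,V)$ is bounded, that its first and second conditional moments given $X=z$ are Lipschitz in $z$, and that $\operatorname{Var}(Y\mid X=z)>0$ for all $z$. Let $\sigma^2=\operatorname{Var}(V\mid X=x)>0$ and $\rho=\operatorname{Corr}(Y,V\mid X=x)$. Then*
$$\sqrt m\,H^{(p-1)/4}\Big(\sum_iw_iV_i-E[V\mid X=x]\Big)\Rightarrow N\big(0,\sigma^2\{(1-\rho^2)\kappa_0+\rho^2\kappa_1\}\big).$$

The choice $V=Y$ gives the limit law of the regression forest. For censored quantiles we need two further conditions.

**Condition 4.** $Y$ is bounded and $\operatorname{Var}(Y\mid X=z)>0$ for all $z$. The functions $z\mapsto P(Y\le u,\delta=e\mid X=z)$ are Lipschitz, uniformly in $u$ and $e$.

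**Condition 5.** Given $X$, the times $T,C\ge0$ are independent and have uniformly bounded densities on $[0,t_0]$. With $R(u)=P(Y>u\mid X=x)$, we have $0<q<t_0$ and $R(t_0)>0$. The hazard $\lambda$ of $T$ given $X=x$ is positive and Lipschitz near $q$.

Consistency of $\hat G$ is not assumed. The Kaplan–Meier quantile score is
$$\psi=-\frac1{\lambda(q)}\Big\{\frac{\delta\,1\{Y\le q\}}{R(Y)}-\int_0^{q\wedge Y}\frac{\lambda(u)}{R(u)}du\Big\}.$$

**Theorem 2.** *Under Conditions 1–5, the limit (1) holds with the constants of Theorem 1 and*
$$\sigma^2=\frac1{\lambda(q)^2}\int_0^q\frac{\lambda(u)}{R(u)}du,\qquad\rho=\operatorname{Corr}(Y,\psi\mid X=x).$$

If the weights were independent of the responses, the standard error would be $\sigma(\sum_iw_i^2)^{1/2}$. The next result gives the correction for reusing them.

**Corollary 1.** *Under Conditions 1–5, $mH^{(p-1)/2}\sum_iw_i^2\to\kappa_0$ in probability, and*
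$$\frac{\hat q-q}{\sigma(\sum_iw_i^2)^{1/2}}\Rightarrow N\big(0,\ 1+(\kappa_1/\kappa_0-1)\rho^2\big).$$
*If $\lambda_C$ is the hazard of $C$ given $X=x$, then $\rho^2\le\sup_{u\le q}\lambda(u)/\{\lambda(u)+\lambda_C(u)\}$, with $0/0=0$.*

Any consistent estimates of $\sigma$ and $\rho$ therefore give asymptotically exact intervals. The constants $\kappa_0,\kappa_1$ can in principle be calibrated once, on any simulated model satisfying the conditions.

## 4 Discussion

The results give a complete first-order description of a greedy forest that reuses its whole sample. They also bear on the proposal to ignore censoring while growing the trees. Under our conditions, doing so causes no first-order bias, and the choice of splitting response enters the limit only through $\rho^2$.

Several limitations remain. The proof needs finitely many candidate cuts and a positive, though arbitrarily small, probability of a blind step. It does not cover exhaustive search, resampled trees, $p=1$, or covariates that carry no signal. We have no closed form for $\kappa_0$ and $\kappa_1$, and we do not determine which is larger. Finally, the large parameter $H$ is logarithmic in $n$, so convergence may be slow. We make no claim about finite-sample accuracy.

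## 5 Appendix

Sections 5.1–5.5 use the assumptions of Theorem 1. We reduce the forest to a white noise model, study one tree and then two, and finally approximate the forest by a smooth average of a stationary field.

### 5.1 Notation and standard bounds

Put $d=p-1$ and $K=\lceil(\log H)^{3/2}\rceil$. Condition 2 gives $\log H\asymp\log\log n$. Constants $c,C$ may change from line to line.

A number is *negligible* if it is $O(H^{-C})$ for every $C$. Examples are $e^{-cK}$ and $m^{-c}$. A random variable is negligible if its mean absolute value is. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. These bounds will be uniform in the indices involved, so they survive conditional expectations and sums of $(\log n)^C$ terms. We write
$$a\preceq b\quad\text{if}\quad a\le e^{(\log K)^C}b+\text{a negligible term}.$$

Only the branch containing $x$ matters. Let $\theta$ be its sequence of random draws, and let $E_\theta$ average over $\theta$ alone.

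A vector $y\in\mathbb R^p$ has *level* $\ell(y)=\sum_jy_j$. Its *shape* $\mathsf Py$ is its orthogonal projection on $\mathcal S=\{\ell=0\}\cong\mathbb R^d$. We sometimes write a vector as (level, shape). For a box $A$, let $s(A)$ be the vector of minus the logarithms of its sides. The level and shape of $A$ are those of $s(A)$, so its volume is $|A|=e^{-\ell(s(A))}$.

Each step raises one coordinate of $s$ by an amount in $[\gamma,\log(1/\gamma)]$. Let $A(t)$ be the first cell of level at least $t$, and let $\xi_t$ be its shape. Set
$$t_c=\frac{p\log n}{p+2},\quad t_*=\lceil t_c+8K\rceil,\quad D=\log\frac{nf(x)}m,\quad r_n=e^{3K}n^{-1/(p+2)}.$$
Then $D-t_*=H+O(K)$. Let $\mathcal B$ be the ball of radius $r_n$ about $x$.

We use three standard bounds. Let $g$ be a fixed bounded function of an observation, or let it range over the indicators of $\{Y\in I,\delta=e\}$ for intervals $I$. Bernstein's inequality for VC classes gives, w.o.p. and for all boxes,
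$$\Big|\sum_{X_i\in A}g_i-nE[g1_A]\Big|\lesssim\sqrt{nE[|g|1_A]\log n}+\log n.\tag{3}$$
For a white noise $W$ and a nonrandom bounded $g$, chaining gives, w.o.p. and for all boxes in the unit cube,
$$\Big|\int_Ag\,dW\Big|\lesssim\Big\{\Big(\int_Ag^2+\frac1n\Big)\log n\Big\}^{1/2}.\tag{4}$$
The maximal inequality for the Brownian sheet gives, for a box $A_0$,
$$P\Big(\sup_{\text{boxes }A\subset A_0}|W(A)|>y\sqrt{|A_0|}\Big)\le Ce^{-cy^2}.\tag{5}$$
To apply (5), note that all boxes containing $x$ with a given $\lfloor s\rfloor$ lie in one box of comparable volume. By (3), each leaf containing $x$ has level $D+O(1)$ and holds at least $cm$ observations.

### 5.2 Reduction to white noise

**Lemma 1.** *On a data event holding w.o.p., the leaf $L\ni x$ satisfies $E_\theta\operatorname{diam}L\le r_n$. Moreover, w.o.p. $A(t_*)\subset\mathcal B$ and $|\xi_{t_*}|\le CK$.*

*Proof.* Since $f$ and $\mu$ are Lipschitz, the population difference of means for a cut in coordinate $j$ is at most $C$ times the $j$-th side. At levels less than $t_c-K$, (3) bounds its sampling error by
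$$C\sqrt{\log n/(n|A|)}=o(|A|^{1/p})=o(\operatorname{diam}A).$$
The square-root factors in (2) are comparable across candidates. By Condition 3, a greedy step therefore cuts a side of length at least $c\operatorname{diam}A$.

Let $\Psi=\sum_j\max\{0,-(\mathsf Ps)_j\}$. Then $|\mathsf Ps|\le2\Psi$ and $\operatorname{diam}A\le\sqrt p\,e^{\Psi-\ell/p}$. If $\Psi$ exceeds a large constant, the term of the coordinate cut in a greedy step stays positive during that step. As that coordinate of $s$ increases, its term falls at rate $1-1/p$, while at most $p-2$ other terms rise at rate $1/p$. So $\Psi$ falls by at least $\gamma/p$. No step raises $\Psi$ by more than $\log(1/\gamma)$.

Outside a bounded set, the mean of $e^\Psi$ thus contracts by the factor $e^{-\gamma/p}+\alpha/\gamma<1$. Its mean at step $k$, restricted to the event that level $t_c-K$ was not reached earlier, is bounded uniformly in $k$. Summing over the $O(\log n)$ possible steps gives $E_\theta e^\Psi\le C\log n$ at $A(t_c-K)$. In particular $\Psi\le K$ there w.o.p. Diameters only decrease afterwards, and the shape moves by $O(K)$ before level $t_*$. ∎

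Let $\varepsilon_i=(Y_i,V_i)-E[(Y_i,V_i)\mid X_i]$. Let $\Gamma_0(z)$ be the lower triangular Cholesky factor of $f(z)\operatorname{Cov}\{(Y,V)\mid X=z\}$. Put $\Gamma=\Gamma_0(x)$ on $\mathcal B$ and $\Gamma=\Gamma_0$ elsewhere.

**Lemma 2.** *On an enlarged probability space there is a pair $W=(W_1,W_2)$ of independent white noises on $\mathbb R^p$, independent of the covariates and of the tree draws, such that w.o.p.*
$$\Big|\sum_{X_i\in A}\varepsilon_i-\sqrt n\int_A\Gamma\,dW\Big|\le m^{-c}\sqrt{n|A|}$$
*for all boxes $A\subset[0,1]^p$ that contain $x$ and have level at most $D+C$.*

*Proof.* Put $\eta=m^{-1/(6p)}$. Slice axis $j$ at $x_j$ and at the points $x_j\pm(1+\eta)^{-k}$, down to distance $\eta/n$. This gives at most $m^{1/5}$ atoms.

By Zaitsev (1987) and Strassen's theorem, a sum of independent, centered, uniformly bounded vectors can be coupled to a Gaussian vector of the same covariance so that their distance exceeds $y$ with probability at most $Ce^{-cy}$. Apply this independently in each atom $a$, given the covariates.

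By (3), the conditional covariance differs from $n\int_a\Gamma_0\Gamma_0^\top$ by $O(\sqrt{n|a|\log n}+\log n)$. The matrix square root is $\frac12$-Hölder. So we may use the latter covariance instead, with total coupling error $O((1+n|a|)^{1/4}\log n)$ in that atom. The resulting Gaussian vectors are independent of the covariates, and we realize them as $\sqrt n\int_a\Gamma_0\,dW$.

The atoms inside $A$ contribute an error $O(m^{1/5}(n|A|)^{1/4}\log n)$. The rest of $A$ consists of at most $2p$ boxes of volume $O(\eta|A|)$, which (3) and (4) control. Finally, $|\Gamma-\Gamma_0|\lesssim\sqrt{r_n}$, so (4) allows $\Gamma$ in place of $\Gamma_0$. ∎

The *Gaussian branch* uses the same $\theta$ but replaces (2) by
$$b+\sqrt{\frac{\pi'\pi''}{\pi'+\pi''}}\Big(\frac1{\pi'}\int_{A'}\Gamma_{11}dW_1-\frac1{\pi''}\int_{A''}\Gamma_{11}dW_1\Big).$$
At levels less than $t_*$, $b$ is (2) computed from the values $\mu(X_i)$, and $\pi',\pi''$ are the probabilities of $A',A''$. From level $t_*$ on, $b=0$, $\pi'=f(x)|A'|$ and $\pi''=f(x)|A''|$. The branch runs forever, and we call $L=A(D)$ its leaf. Define
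$$Z=e^{-D/2}\,\frac{\rho W_1(L)+\sqrt{1-\rho^2}\,W_2(L)}{|L|},\qquad\Phi=E_\theta Z.$$

Inside $\mathcal B$ and from level $t_*$ on, the rule is *homogeneous*. It is unaffected by adding a constant to the noise or changing its sign, and it is equivariant in law under rescaling and permuting the axes.

At each greedy step the branch reads finitely many Gaussian integrals. Their integrands are determined by the covariates, $\theta$ and earlier readings. Induction gives the following conditioning rule.

**(G)** Given the covariates, the draws and readings so far, and the noise on a fixed region, $W$ remains standard white noise on the functions that vanish on that region and are orthogonal to all integrands read.

For $u\in\mathbb Z^p$ define the *block*
$$Q_u=\{z:e^{-u_j-1}<|z_j-x_j|\le e^{-u_j}\text{ for all }j\}.$$
A box $A\ni x$ meets $Q_u$ only if $u_j>s_j(A)-1$ for all $j$. The *local branch* is defined like the Gaussian one, except that at a cell $A$ all noise integrals are restricted to blocks with $\|u-s(A)\|_\infty\le K$. Its leaf value, restricted in the same way and clipped to $[-K,K]$, is $\tilde Z$.

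**Lemma 3.** *(a) Condition as in (G) just before a step of the Gaussian branch, with a region that misses the current cell. Suppose fewer than $k$ previously drawn cuts cross that cell. Then, for small $\eta$, the probability that two absolute statistics are within $\eta$ of each other is at most $Ck^p\sqrt\eta$.*

*(b) W.o.p. the true, Gaussian and local branches agree up to the leaf. The difference $Z-\tilde Z$ is negligible in $L^2$, and*
$$\sqrt m\Big(\sum_iw_iV_i-E[V\mid X=x]\Big)=\sigma\Phi+o_P(H^{-d/4}).\tag{6}$$

*Proof.* (a) Fix one candidate. All other past and present cuts divide the cell $A$ into a grid. Except with probability $O(k\sqrt\eta)$, the candidate is at relative distance at least $\sqrt\eta$ from all parallel cuts. It then divides some grid box into two parts, each of volume at least $c\sqrt\eta\,k^{-d}|A|$.

On that box every other integrand is a multiple of $\Gamma_{11}$. The coefficient of $\Gamma_{11}$ in the candidate's integrand jumps there by order $|A|^{-1/2}$. By (G), the candidate's statistic is Gaussian given all the other readings, with variance at least $c\sqrt\eta\,k^{-d}$. Bounding its density proves (a).

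(b) Apply (a) with $k=O(\log n)$. W.o.p., all gaps between absolute statistics up to level $D$ exceed any prescribed negligible number.

While the true and Gaussian branches agree, their statistics differ negligibly. This follows from Lemma 2 and (3), since a child not containing $x$ is a difference of two boxes that do. From level $t_*$ on we also use Lemma 1, which bounds the omitted drift by $C\sqrt{n|A|}\,r_n\lesssim e^{-K}$. The local branch ignores boundedly many boxes of relative volume $O(e^{-K})$, so (4) gives the same conclusion for it. Thus all three branches choose the same cuts.

In $\mathcal B$, the quantity $N(A)/(nf(x)|A|)-1$ is negligible, and the levels of candidate children have bounded conditional densities. So w.o.p. the true branch stops exactly at $A(D)$.

By Lemma 2, $\sqrt m$ times the error of the leaf mean is then negligibly far from $\sigma Z$. By (5), the clipping is inactive w.o.p. and the moments of $Z$ are at most powers of $\log n$. On the exceptional trees, (3) bounds the scaled error by $C(\sqrt{\log n}+\sqrt m\operatorname{diam}L)$. Their contribution is negligible by Lemma 1, since $\sqrt m\,r_n=e^{3K-H/2}$. Finally, the average of $\tilde Z$ over $B$ trees differs from $E_\theta\tilde Z$ by $O_P(K/\sqrt B)=o_P(H^{-d/4})$. ∎

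From now on $A(t)$ and $\xi_t$ refer to the local branch. Primes on $\xi,\tilde Z,\theta$ refer to a second tree with independent draws and the same noise.

For integer $t$, let $\mathcal F_t$ be generated by the covariates and the noise in blocks with $\ell(u)\le t+pK+1$. The cell $A(t)$ is determined by $\theta$ and $\mathcal F_{t-1}$. A cell of level at least $t+2pK$ misses all blocks in $\mathcal F_t$. Let $\mathcal H_t$ be generated by $\mathcal F_t$ and the draws that the two local branches use to reach level $t$.

### 5.3 One tree

Let $a_j$ be the distance from $x$ to the left face of the current cell in coordinate $j$. Let $v_j$ be $a_j$ divided by the $j$-th side.

A *renewal* is a run of $p$ blind steps with two properties:

1. It starts in a cell that no previously drawn cut crosses and in which all $v_j\in[0.1,0.3]$.
2. It cuts each coordinate once, to the right of $x$ at distance $\beta_ja_j$, with $\beta_j\in[1,2]$.

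Its *position* is $\zeta=(-\log a_j)_j$. Each of its cuts makes the corresponding $v_j$ at least $1/3$, so renewals cannot overlap. Given that a renewal starts at a certain step, $\beta$ is therefore uniform on $[1,2]^p$ and independent of $W$ and of the earlier draws.

A *fresh branch from $\zeta$* starts in the box with left distances $e^{-\zeta_j}$ and right distances $\beta_je^{-\zeta_j}$, where $\beta$ is uniform. It follows the homogeneous rule in unconditioned noise.

**Lemma 4.** *(a) W.o.p. every $K$ consecutive steps among the first $C\log n$ contain a renewal.*

*(b) Fix an integer $t\ge t_*$. Let $\zeta_0,\zeta_1,\dots$ be the positions of the renewals of the Gaussian branch that start inside $\mathcal B$, beyond level $t+2pK$, and after the local branch has reached level $t$. Given $\mathcal H_t$ and the draws and readings before renewal $i$, the cells from the end of that renewal onward form a fresh branch from $\zeta_i$. The increments $\Delta_i=\zeta_i-\zeta_{i-1}$ are i.i.d. Their law has a density, exponential tails and exchangeable coordinates, and it depends only on $(p,r,\gamma,\alpha)$.*

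*Proof.* Let $\Upsilon=\sum_j(\text{side}_j/\text{dist}_j)^{1/2}$, where $\text{dist}_j$ is the distance from $x$ to the nearest face or drawn cut in coordinate $j$. With probability at least $\alpha/p$, a step multiplies side $j$ by at most $1-\gamma$. New cuts add a bounded amount in mean, because $\int_0^1|u-v|^{-1/2}du\le C$. Hence, conditionally on all the data and noise,
$$E_\theta[\Upsilon_{k+1}\mid\text{past}]\le(1-c)\Upsilon_k+C.$$

When $\Upsilon$ is bounded, boundedly many blind steps produce a renewal with probability at least $c$. To see this, use the following moves, each of which has probability bounded below.

* Cuts at fractions in $[0.4,0.5]$, or their mirror images, bring $v_j$ into $[0.1,0.9]$.
* One cut moves $v_j$ from $[0.1,0.45]$ into $[0.6,0.8]$.
* One cut moves $v_j$ from $[0.45,0.9]$ into $[0.1,0.3]$.

Alternating the last two moves shrinks the cell until it excludes all old cuts, and a renewal can then follow.

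The drift and this lower bound show that the wait for a renewal after step $k$ exceeds $y$ with conditional probability at most $C\Upsilon_ke^{-cy}$. Both $E\Upsilon_k$ and the value of $\Upsilon$ after a renewal are bounded. This proves (a) and the tail claim.

Every integrand read before a renewal is constant on the renewal cell, and that cell misses the blocks of $\mathcal F_t$. By (G), the noise in the cell minus its average is independent of the past. The later cuts use only this centered noise. This proves the fresh-branch property, the i.i.d. property and exchangeability.

Between two renewals each $v_j$ must decrease, so each left face moves to a new cut. Successive cuts have conditional densities, and hence $\Delta_i$ has a density. ∎

W.o.p. $|\zeta_0-s(A(t))|\le CK$. We use two classical facts about the increments.

**Local limit theorem.** Apart from a part of mass $O(e^{-ck})$, the law of $\Delta_1+\dots+\Delta_k$ has a density uniformly within $Ck^{-(p+1)/2}$ of the Gaussian density with the same mean and covariance. Indeed, split off a component of the law of $\Delta_1$ with bounded density, and discard the convolution terms that use it fewer than twice. The remainder has an integrable characteristic function, and the usual Fourier proof applies. By exchangeability, the Gaussian's level and shape are independent, and its shape is centered and isotropic.

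**Renewal theorem.** For positive increments with a density and exponential tails, the overshoot of a distant level converges exponentially fast in total variation (Asmussen, 2003, Section VII.2). Let $\mathcal O$ be the limit law for the increments $\ell(\Delta_i)$.

For $t\le D-K^2$, let $\zeta(t)$ be the first renewal position of the local branch with level at least $t$. If none appears within $K$ steps after $A(t)$, use $s(A(t))$ instead. Below, $\mathbf z_t$ denotes either $s(A(t))$ or $\zeta(t)$.

For a signed measure $\nu$ on $\mathbb R^p$, let $\|\nu\|_1$ be its total variation. Let $\|\nu\|_\square=\sup_I|\nu|\{y:\mathsf Py\in I\}$, where $I$ ranges over unit cubes of $\mathcal S$.

**Lemma 5.** *Let $t\ge t_*$ be an integer and let $0\le s\le D-t$.*

*(a) W.o.p. $|\xi_{t+s}-\xi_t|\le K(\sqrt s+K)$. If $s\ge K^2$, then $E[|\xi_{t+s}-\xi_t|^4\mid\mathcal H_t]\le Cs^2$ up to a negligible term.*

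*(b) For each $y\in\mathcal S$ there is a nonrandom law $\Pi$ with $\|\Pi\|_\square\preceq(1+s)^{-d/2}$ such that, on $\{|\xi_t-y|\le CK\}$, the measure $\nu=\operatorname{Law}(\mathbf z_{t+s}\mid\mathcal H_t)-\Pi$ satisfies*
$$\|\nu\|_1\preceq(1+s)^{-1/2},\qquad\|\nu\|_\square\preceq(1+s)^{-(d+1)/2}.$$

*(c) There is $a>0$, depending only on $(p,r,\gamma,\alpha)$, for which the following holds. Let $\varphi$ be the $N(0,aHI_d)$ density and let $D-H^{1/4}\le u\le D$. In $\|\cdot\|_\square$, the distance from the law of $\xi_u$ to $\varphi(y)dy$ is $\preceq H^{-d/2-1/4}$. The same bound holds between the law of $\zeta(u)$, when defined, and the law of $(u+z,y)$ under $\mathcal O(dz)\varphi(y)dy$.*

*Proof.* (a) W.o.p. the displacement is $O(K)$ plus a partial sum of at most $Cs$ of the centered variables $\mathsf P\Delta_i$. Apply the maximal forms of Bernstein's and Rosenthal's inequalities.

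(b) If $s\le K^2$, any $\Pi$ will do. Otherwise take $k=\lfloor cs\rfloor$, with $c$ so small that w.o.p. $\ell(\zeta_k)\le t+s/2$. Compare the law of $\zeta_k$ with the Gaussian law having mean $(t,y)+kE\Delta_1$ and covariance $k\operatorname{Cov}\Delta_1$. Both have negligible mass outside a ball of radius $CK\sqrt k$. Inside it, the local limit theorem and the bound $|\zeta_0-(t,y)|\le CK$ make the densities differ by $\preceq k^{-(p+1)/2}$.

Let $\Pi$ be the law of $\mathbf z_{t+s}$ for a fresh branch from this Gaussian position. Integrating over the ball gives the bound in $\|\cdot\|_1$.

Fresh branches commute with translations of the shape. At any fixed starting level, the probability of ending with shape in a unit cube therefore integrates to one over the starting shape. The levels in the ball fill an interval of length $CK\sqrt k$. This gives both bounds in $\|\cdot\|_\square$.

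(c) Repeat the argument from time $t_*$, with $y=0$ by Lemma 1 and
$$k=\lfloor(u-t_*-K^2\sqrt H)/E\ell(\Delta_1)\rfloor.$$
Define $a$ by $\operatorname{Cov}(\mathsf P\Delta_1)=aE\ell(\Delta_1)I_d$. The Gaussian shape density then differs from $\varphi$ by $\preceq H^{-(d+1)/2}$.

W.o.p. the remaining distance in level is of order $K^2\sqrt H$. The remaining shape displacement is thus $\preceq H^{1/4}$. Since $|\nabla\varphi|\lesssim H^{-(d+1)/2}$, evaluating $\varphi$ at the final shape instead of the starting shape costs $\preceq H^{-d/2-1/4}$. Translation invariance then gives a product of $\varphi(y)dy$ and an overshoot law. The renewal theorem completes the proof. ∎

### 5.4 Two trees

Put $\epsilon(s)=C\exp(-c\log s/\log K)$. Note that $\epsilon(H)e^{(\log K)^{C'}}\to0$ for every fixed $C'$.

**Lemma 6.** *Let $t\ge t_*$ and $1\le s\le D-t$ be integers.*

*(a) $P(|\xi_{t+s}-\xi'_{t+s}|\le K^2\mid\mathcal H_t)\le\epsilon(s)$ up to a negligible term.*

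*(b) If $t\le D-K^2$, then $|E[\tilde Z\tilde Z'\mid\mathcal H_t]|\preceq\epsilon(D-t)$.*

*Proof.* We omit negligible terms and condition on $\mathcal H_t$.

(a) First let $s\ge K^4$. Put $e=(1,-1,0,\dots,0)$ and $M=e\cdot(\xi_{t+s}-\xi'_{t+s})$, and take $k=\lfloor cs\rfloor$ as in Lemma 5(b). For the first tree, set $\eta_i=e\cdot\Delta_i$ if all steps between renewals $i-1$ and $i$ are blind, and $\eta_i=0$ otherwise. Let $N=\sum_{i\le k}\eta_i$.

Each $\eta_i$ is a symmetrically distributed function of the preceding $\beta$ and the subsequent draws alone. It has mean zero even given all the noise and $\theta'$. Hence $E[N\,e\cdot\xi'_{t+s}]=0$.

For the first tree, write
$$e\cdot\xi_{t+s}=e\cdot\zeta_0+\sum_{i\le k}e\cdot\Delta_i+e\cdot(\xi_{t+s}-\zeta_k).$$
The last term depends on the first $k$ cycles only through $\ell(\zeta_k)$. Swapping coordinates 1 and 2 in these cycles preserves their law and this level, and changes the sign of $N$. So only the middle term correlates with $N$, and
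$$E[NM]=kE\eta_1^2\ge cs.$$

Since $EN^2\le Cs$, we obtain $EM^2\ge cs$. Let $M_0=e\cdot(\xi_t-\xi_t')$. With Lemma 5(a), this gives $EM^2\gtrsim M_0^2+s$ and $EM^4\lesssim M_0^4+s^2$. The Paley–Zygmund inequality yields
$$P(|M|\ge c\sqrt s\mid\mathcal H_t)\ge c.\tag{7}$$

For general $s$, put $s_i=\lfloor sK^{-4i}\rfloor$. Apply (7) successively on the intervals $[t+s-s_i,\ t+s-s_{i+1}]$, as long as $s_i\ge K^6$. After interval $i$, each shape moves by at most $2\sqrt{s_i}/K$. One success therefore forces a final distance greater than $K^2$. There are $\log s/(4\log K)-O(1)$ intervals, which proves (a).

(b) Let $t_1=\lfloor D-C_1K\rfloor$ with $C_1$ large. W.o.p. the first renewal cell of Lemma 4(b) for time $t_1$ has level at most $D-K$. Reflect the noise in that cell about its average. By (G) this preserves its conditional law, and it does not change the leaf. So the conditional mean of $Z$ comes only from the cell average, which contributes $O(e^{-K/2}\sqrt{\log n})$. Thus $E[\tilde Z\mid\mathcal H_{t_1}]$ is negligible.

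If $|\xi_{t_1}-\xi'_{t_1}|>K^2$, the two local branches use disjoint blocks from then on. In that case $\tilde Z$ and $\tilde Z'$ are independent given $\mathcal H_{t_1}$. Otherwise use $|\tilde Z\tilde Z'|\le K^2$ and part (a). ∎

Lemmas 3(a), 4, 5(a) and 6, and the agreement of the Gaussian and local branches, hold for fresh branches with the same proofs. They are uniform in the starting shape, since integer shape translations permute the blocks.

We now improve the weak separation in Lemma 6 to the diffusive order. Let
$$c_j=P(|\xi_{t_*+j}-\xi'_{t_*+j}|\le1),\qquad\omega_l(k)=(1+k/l^2)^{-d/2}.$$
For two independent draws from one law on $\mathcal S$, the probability of being within $l$ is comparable to the sum of squared masses of the grid cubes of side $l$. In particular, enlarging the distance from $1$ to $l\ge1$ multiplies this probability by at most $Cl^d$. We apply this given the covariates and the noise.

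**Lemma 7.** *(a) Let $t_*\le t'\le t\le D$ with $t'$ an integer. Put $j=\lfloor t-t_*\rfloor$ and $\nu=\operatorname{Law}(\mathbf z_t\mid\mathcal F_{t'})$. If $|\Omega(y,y')|\le1\{|\mathsf Py-\mathsf Py'|\le l\}$, then, uniformly in $l\ge1$,*
$$E\iint\Omega\,d(\nu-E\nu)\,d(\nu-E\nu)\preceq\sum_{k=0}^jc_k\frac{\omega_l(j-k)}{1+j-k}.$$

*(b) $c_j\preceq(1+j)^{-d/2}$ for $0\le j\le D-t_*$.*

*Proof.* (a) Reveal $\mathcal F_{t_*}$, and then the remaining blocks of $\mathcal F_{t'}$ one at a time in order of level. This writes $\nu-E\nu$ as a sum of measure-valued martingale differences.

Suppose block $u$ first belongs to $\mathcal F_{t_*+k}$, and put $E_u=\{|\xi_{t_*+k}-\mathsf Pu|\le CK\}$. This event is determined by $\theta$ and what was revealed earlier. Outside $E_u$ the local branch never uses block $u$, so those trees contribute nothing to the difference $\nu_u$.

On $E_u$ apply Lemma 5(b) with $y=\mathsf Pu$. The term $P_\theta(E_u)\Pi$ is predictable and cancels. Therefore
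$$\|\nu_u\|_1\preceq\frac{P_\theta(E_u)}{(1+j-k)^{1/2}},\qquad\|\nu_u\|_\square\preceq\frac{P_\theta(E_u)}{(1+j-k)^{(d+1)/2}}.$$
Cross terms have mean zero, and
$$\Big|\iint\Omega\,d\nu_u\,d\nu_u\Big|\le\|\nu_u\|_1\min\{\|\nu_u\|_1,\ Cl^d\|\nu_u\|_\square\}.$$
For fixed $k$ we have $\sum_uE[P_\theta(E_u)^2]\preceq c_k$. The initial difference is treated in the same way with $k=0$ and $y=0$, since Lemma 1 gives $c_0\gtrsim K^{-d}$.

(b) Take an integer $s\ge K^4$ and $l=3K\sqrt s$. By Lemmas 5(a) and 6(a), up to a negligible term,
$$c_{j+s}\le\epsilon(s)\,P(|\xi_{t_*+j}-\xi'_{t_*+j}|\le l).$$
Bound this probability by the expected sum of squared masses of cubes of diameter $l$. Split that sum into its mean and variance parts, and use Lemma 5(b) and part (a), respectively. This gives
$$c_{j+s}\le e^{(\log K)^{C_0}}\epsilon(s)\Big\{\omega_l(j)+\sum_{k\le j}c_k\frac{\omega_l(j-k)}{1+j-k}\Big\},$$
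with $C_0$ independent of $s$. Splitting at $k=j/2$ shows that
$$\sum_{k\le j}\frac{\omega_l(k)\,\omega_l(j-k)}{1+j-k}\lesssim\omega_l(j)\log H.$$

Let $M=\max_jc_j/\omega_l(j)$. Since $s\le l^2$, we get
$$M\le C+Ce^{(\log K)^{C_0}}\epsilon(s)(1+M\log H).$$
Choose $s=\lceil\exp\{(\log K)^{C_0+2}\}\rceil$, taking $C_0\ge1$. The coefficient of $M$ then tends to zero, so $M\le C$. Finally $l^d\preceq1$, which proves (b). ∎

### 5.5 Proof of Theorem 1

By (6), it suffices to find the limit law of $H^{d/4}\Phi$. Choose any $h$ with
$$H^{1/(20d)}\le h\le H^{1/(10d)}.\tag{8}$$
Set
$$\mathcal L=\Big\{z:\prod_j|z_j-x_j|\le e^{h-D}\Big\},\qquad t=D-h-(\log h)^2,\qquad t'=\lfloor t\rfloor-3pK.$$
Note that $(\log h)^2/K\to\infty$. Every leaf lies in $\mathcal L$, whereas $\zeta(t)$ and $\mathcal F_{t'}$ do not depend on the noise in $\mathcal L$. The constants in $\epsilon(H)$ may change below.

**Step 1: a stationary field.** For a box $A$, obtain $W^A$ from $W$ by subtracting, on $A\setminus\mathcal L$, the average of $W$ over that set. Grow a fresh branch from $\zeta$ in the noise $W^A$, where $A$ is its first cell. Clip its value $Z$ to $\pm(\log h)^2$. Let $U(\zeta)$ be the conditional mean of the result given the noise in $\mathcal L$.

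Shape translations are volume-preserving rescalings about $x$, and they preserve $\mathcal L$. So $U$ is stationary under them. It has mean zero by sign symmetry. With levels measured from $D$, its law depends only on $h$, $\rho$ and $(p,r,\gamma,\alpha)$.

If $A\ni x$ has level $t+O(K)$, then $|A\cap\mathcal L|/|A|$ is negligible. On $A$, the difference $W^A-W$ is a constant plus a multiple of $1_{A\cap\mathcal L}$. The constant does not affect the cuts, and the second term has negligible $L^2$ norm by (4). By Lemma 3(a), replacing $W$ by $W^A$ from such a cell onward leaves the leaf and $Z$ unchanged w.o.p.

For $\zeta$ of level $t+O(K)$, it follows that $U(\zeta)$ is negligibly far in $L^2$ from $\tilde U(\zeta)$. Here $\tilde U(\zeta)$ is the conditional mean of $\tilde Z$ for a fresh local branch, given the noise in $\mathcal L$. It depends only on blocks with shape within $Ch$ of $\mathsf P\zeta$. Jensen's inequality gives $E\tilde U^2\le E\tilde Z\tilde Z'$. Lemma 6(b) therefore yields, at these levels,
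$$|EU(\zeta)U(\zeta')|\preceq\epsilon(H)\,1\{|\mathsf P\zeta-\mathsf P\zeta'|\le Ch\}.\tag{9}$$

**Step 2: separating early and late noise.** Let $\mathcal G$ be generated by $\mathcal F_{t'}$ and the noise in $\mathcal L$. The remaining noise lies in the independent pieces $Q_u\setminus\mathcal L$ with $t'+pK+1<\ell(u)<D-h$.

A local branch can use such a piece only on the event $E_u=\{|\xi_{t'}-\mathsf Pu|\le C(\log h)^2\}$. Apply the Efron–Stein inequality to $E_\theta\tilde Z$, and then Lemmas 6(b) and 7(b):
$$E(\Phi-E[\Phi\mid\mathcal G])^2\preceq\sum_uE\big(E_\theta[1_{E_u}\tilde Z]\big)^2\preceq\epsilon(H)\,c_{t'-t_*}\preceq\epsilon(H)H^{-d/2}.$$

Now let $A$ be the cell at the first renewal of the Gaussian branch whose position has level at least $t$. W.o.p. this renewal starts in $\mathcal B$ and has position $\zeta(t)$. By (G), the centered noise on $A\setminus\mathcal L$ is independent of $\mathcal G$ and of the earlier readings.

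Continue from $A$ in the noise $W^A$. Given $\mathcal G$ and the history before the renewal, the clipped leaf value has mean exactly $U$ at the renewal position. By Step 1 this value equals $Z$ w.o.p. Hence, up to a negligible $L^2$ error,
$$E[\Phi\mid\mathcal G]=E[U(\zeta(t))\mid\mathcal G]=\int U\,d\nu,\qquad\nu=\operatorname{Law}(\zeta(t)\mid\mathcal F_{t'}).$$
The measure $\nu$ is independent of $U$.

**Step 3: replacing $\nu$ by a Gaussian law.** By (9) and Lemma 7, with $j=\lfloor t-t_*\rfloor\asymp H$,
$$E\Big(\int U\,d(\nu-E\nu)\Big)^2\preceq\epsilon(H)\sum_{k\le j}\frac{\omega_{Ch}(j-k)}{(1+k)^{d/2}(1+j-k)}\preceq\epsilon(H)H^{-d/2}.$$
For $k\ge j/2$, the last bound follows by summing $1/(1+j-k)$. For $k<j/2$, use $\omega\le1$ if $d\le2$, and $\omega\lesssim h^dH^{-d/2}$ if $d\ge3$.

Define
$$\Phi_h=\iint U(t+z,y)\,\mathcal O(dz)\,\varphi(y)\,dy.$$
By (9) and Lemma 5(c), $E(\int U\,dE\nu-\Phi_h)^2\preceq h^dH^{-d/2-1/4}$. Combining these estimates,
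$$H^{d/4}\|\Phi-\Phi_h\|_{L^2}\le\epsilon(H).\tag{10}$$

**Step 4: the limit.** The number $c_\varphi=H^{d/2}(\varphi*\varphi)(0)$ does not depend on $H$. Define
$$v(h)=c_\varphi\int_{|y|\le h^2}\iint E[U(t+z,0)U(t+z',y)]\,\mathcal O(dz)\mathcal O(dz')\,dy.$$
This depends only on $h$, $\rho$ and the algorithm. For $|y|\le Ch$ we have $(\varphi*\varphi)(y)=c_\varphi H^{-d/2}\{1+O(h^2/H)\}$. Stationarity and (9) thus give $H^{d/2}E\Phi_h^2=v(h)+O(H^{-1/2})$. By (10),
$$\Big|H^{d/4}\|\Phi\|_{L^2}-\sqrt{v(h)_+}\Big|\le\epsilon(H)\tag{11}$$
for every $h$ in the range (8).

The first term of (11) does not involve $h$. Given large $h$ and $h'\in[h,h^{3/2}]$, use the sequence $m=\lceil n^{1/(p+2)}\rceil$ and choose $n$ so that both values satisfy (8). Then
$$\big|\sqrt{v(h)_+}-\sqrt{v(h')_+}\big|\le C\exp(-c\log h/\log\log h).$$
These bounds are summable along $h,h^{3/2},h^{9/4},\dots$. So $v(h)_+$ has a finite limit $\kappa(\rho)$. Returning to any sequence allowed by Condition 2,
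$$\Big|H^{d/4}\|\Phi\|_{L^2}-\sqrt{\kappa(\rho)}\Big|\le\epsilon(H).\tag{12}$$

The branch does not use $W_2$, so the contributions of $W_1$ and $W_2$ to $\Phi$ are orthogonal. Hence $\kappa(\rho)=(1-\rho^2)\kappa_0+\rho^2\kappa_1$, with $\kappa_0=\kappa(0)$ and $\kappa_1=\kappa(1)$. Step 5 shows that $\kappa(\rho)>0$.

For normality we use Ross (2011, Theorem 3.6). Suppose centered variables $T_I$ have dependency neighborhoods of size at most $k$, and their sum has variance $s^2$. Then the Wasserstein distance of the standardized sum from $N(0,1)$ is at most
$$k^2s^{-3}\sum_I E|T_I|^3+Ck^{3/2}s^{-2}\Big(\sum_I ET_I^4\Big)^{1/2}.$$

In $\Phi_h$, restrict to $z\le K$ and $|y|\le K\sqrt H$, and replace $U$ by $\tilde U-E\tilde U$. These changes are negligible. Let $T_I$ be the integral over the unit cube $I\subset\mathcal S$. Then $k\lesssim h^d$, $\max_I|T_I|\preceq H^{-d/2}$, $\sum_I|T_I|\preceq1$ and $s^2\asymp H^{-d/2}$. The bound is $\preceq h^{2d}H^{-d/4}$, which tends to zero. By (10),
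$$H^{d/4}\Phi\Rightarrow N(0,\kappa(\rho)).$$

**Step 5: positivity.** We show that the forest responds to a local shift of the noise. Put $J=(\log K)^2$. For $y\in\mathcal S$ with $|y|\le\sqrt H$, let $\mathcal V_y$ be the union of all boxes containing $x$ that have level in $[D,D+\log(1/\gamma)]$ and shape within $C_2J$ of $y$. Here $C_2$ is a large constant. Shift $W$ by $(\rho,\sqrt{1-\rho^2})\,g_y$, where
$$g_y=J^{d+2}e^{D/2}1_{\mathcal V_y}.$$

The set $\mathcal V_y$ is covered by $O(J^d)$ boxes of volume comparable to $e^{-D}$. Any two boxes satisfy
$$|A\cap A'|\le\sqrt{|A||A'|}\,e^{-\|s(A)-s(A')\|_1/2}.\tag{13}$$
The shift therefore changes each statistic at a cell $A$ by at most $J^Ce^{-k/2}$. Here $k$ is the $\ell^1$ distance from $s(A)$ to the vectors of level $D$ with shape within $C_2J$ of $y$.

Take $t_1$ as in the proof of Lemma 6(b). By Lemma 3(a), w.o.p. no choice before level $D-K$ changes. If $|\xi_{t_1}-y|>CK$, then w.o.p. no choice changes at all, and $Z$ cannot decrease. By Lemma 5(c), the remaining trees have probability $O(K^dH^{-d/2})$.

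Call one of these trees *good* if two things hold in the unshifted noise:

* all its gaps between levels $D-K$ and $D$ exceed $e^{-J}$;
* all possible leaves descending from $A(t_1)$ have $|Z|\le J$.

By Lemma 4(a), w.o.p. only $O(K)$ earlier cuts cross any cell. Lemma 3(a) and (5) then bound the conditional probability of not being good, given $\mathcal H_{t_1}$, by $e^{-cJ}$ plus a negligible term. On any tree, $Z$ decreases by at most $2K$ w.o.p. So the trees that are not good lower the mean by $o(H^{-d/2})$.

A good tree is unchanged up to $A(D-3J)$. For a large constant $C_3$, there are three cases.

* If $|\xi_{D-3J}-y|>C_3J$, its leaf is unchanged and $Z$ does not decrease.
* If $|\xi_{D-3J}-y|\le1$, its new leaf lies in $\mathcal V_y$, and $Z$ increases by at least $J^{d+2}-2J$.
* Otherwise $Z$ decreases by at most $2J$.

By Lemma 5(c), the second case has probability at least $cH^{-d/2}$, and the third at most $CJ^dH^{-d/2}$. For large $n$ the shift therefore raises $E\Phi$ by at least $H^{-d/2}$.

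Let $M_y$ be the Cameron–Martin density of the shift. We have shown that $\operatorname{Cov}(\Phi,M_y)\ge H^{-d/2}$. Also $\operatorname{Cov}(M_y,M_{y'})=e^{\langle g_y,g_{y'}\rangle}-1$, and (13) gives
$$\langle g_y,g_{y'}\rangle\le J^C\min\{1,e^{CJ-c|y-y'|}\}.$$
Sum over a unit lattice in $\{|y|\le\sqrt H\}$. Then $\operatorname{Cov}(\Phi,\sum_yM_y)\ge c$ and $\operatorname{Var}(\sum_yM_y)\le e^{J^C}H^{d/2}$. The Cauchy–Schwarz inequality gives
$$H^{d/4}\|\Phi\|_{L^2}\ge e^{-(\log K)^C}.$$
For large $n$ this exceeds $\epsilon(H)$, so (12) rules out $\kappa(\rho)=0$. ∎

### 5.6 Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* We prove a representation of the type in Lo and Singh (1986), using only bounds that hold for all leaves at once.

Put $\eta=\sqrt{\log n/m}$ and $\bar r=B^{-1}\sum_b\operatorname{diam}L_b$. By Lemma 1 and Markov's inequality, $\sqrt m\,\bar r\le e^{-H/4}$ w.o.p. In particular $\bar r\le\eta$.

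Let $\hat P_e(I)=\sum_iw_i1\{Y_i\in I,\delta_i=e\}$, and let $P_e(I)=P(Y\in I,\delta=e\mid X=x)$. Apply (3) and Conditions 4–5 in each leaf, and average. For all intervals $I\subset[0,t_0]$,
$$|\hat P_e(I)-P_e(I)|\lesssim\eta\sqrt{|I|}+\eta^2+\bar r.\tag{14}$$
Thus $\hat R(u)=\sum_iw_i1\{Y_i\ge u\}$ is uniformly within $O(\eta)$ of $R(u)$. Also $\max_iw_i\lesssim1/m$.

Let $\hat F$ be the weighted Kaplan–Meier distribution function of $T$. There are no ties on $[0,t_0]$, so the product $\hat G(1-\hat F)$ telescopes to $\sum_iw_i1\{Y_i>u\}$. Hence
$$S_n=\hat G\,(\hat F-\tau).$$
On $[0,t_0]$, $\hat G$ is bounded below and $\hat F$ has jumps of size $O(1/m)$. Moreover,
$$-\log(1-\hat F(u))=\hat\Lambda(u)+O(1/m),\qquad\hat\Lambda(u)=\int_0^u\frac{d\hat P_1}{\hat R}.$$

Put $\Lambda(u)=\int_0^u\lambda$ and
$$M(u)=\int_0^u\frac{d\hat P_1}R-\int_0^u\frac{\hat R}R\,d\Lambda.$$
Expanding $1/\hat R$ gives
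$$\hat\Lambda(u)-\Lambda(u)=M(u)+\int_0^u\Big(\frac1{\hat R}-\frac1R\Big)d(\hat P_1-P_1)+O(\eta^2).$$
Partition $[0,t_0]$ into intervals of length of order $\eta^{2/3}$, and freeze the last integrand on each. The frozen terms sum to $O(\eta^{-2/3}\eta^2)$. By (14), the integrand oscillates by $O(\eta^{4/3}+\bar r)$ on each interval. So, uniformly on $[0,t_0]$,
$$\hat\Lambda-\Lambda=M+O(\eta^{4/3}+\bar r),\qquad M=O(\eta).$$

It follows that $\hat F$ crosses $\tau$ in $[0,t_0]$, so the minimizer satisfies $|\hat F(\hat q)-\tau|\lesssim1/m$. Since $\lambda$ is positive near $q$, we get $|\hat q-q|\lesssim\eta$. Integration by parts and (14) give $M(\hat q)-M(q)=O(\eta^{3/2}+\bar r)$. Therefore
$$\hat q-q=-\frac{M(q)}{\lambda(q)}+O(\eta^{4/3}+\bar r)=\sum_iw_i\psi_i+o_P(m^{-1/2}H^{-d/4}).$$

The score $\psi$ is bounded and has bounded variation in $Y$ for each value of $\delta$. By Condition 4, $V=\psi$ satisfies the moment assumptions of Theorem 1. Given $X=x$, the variable $-\lambda(q)\psi$ is the integral of $1/R$ over $[0,q]$ against the counting-process martingale of observed failures. So $\psi$ has mean zero and the stated variance. Theorem 1 completes the proof. ∎

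*Proof of Corollary 1.* Apply Theorem 1 to independent random signs $V_i$, for which $\sigma=1$ and $\rho=0$. With $a_i=\sqrt m\,H^{d/4}w_i$, this gives
$$E\prod_i\cos(ua_i)\to e^{-\kappa_0u^2/2}\quad\text{for every }u.$$
Since $\max_ia_i\to0$ in probability, the product differs from $\exp(-u^2\sum_ia_i^2/2)$ by $o_P(1)$. The Laplace transform of $\sum_ia_i^2$ thus converges to that of the constant $\kappa_0$. This proves the first claim, and Slutsky's lemma gives the second.

Finally, work given $X=x$ and put $\pi(u)=\lambda(u)/\{\lambda(u)+\lambda_C(u)\}$, so that $E[\delta\mid Y=u]=\pi(u)$. Then $-\lambda(q)E[\psi\mid Y]$ is the integral of $\pi/R$ over $[0,q]$ against the counting-process martingale of $Y$. Its variance is $\int_0^q\pi\lambda/R$. Consequently,
$$\rho^2\le\frac{\operatorname{Var}E[\psi\mid Y]}{\operatorname{Var}\psi}=\frac{\int_0^q\pi\lambda/R}{\int_0^q\lambda/R}\le\sup_{u\le q}\pi(u).\qquad∎$$
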